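\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,stmaryrd}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_B}
\newcommand{\nn}{\llbracket 1,n\rrbracket}

\title{Attention's forward pass beyond metastability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the low-temperature behavior of discrete-time self-attention
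from the first layer to the final collapse. For the Markov chain in which
tokens sample their targets from the attention weights, Alcalde, Geshkovski
and Ruiz-Balet proved that clusters persist for exponentially long times,
assuming that the tokens span an acute polytope with vertices of equal norm.
Their bound stops at $e^{\beta g/2}$ steps, where $\beta$ is the inverse
temperature and $g$ is the smallest score gap between cluster centers. We
prove that the lifetime has exact order $e^{\beta g}$, and that the
chain follows the hardmax dynamics within $O(1/\beta)$ for a time of this
order. The clusters are then eliminated one at a time, at explicit time
scales, while the survivors keep their positions. These results hold for
every initial configuration if the key-query matrix is positive definite,
for almost every one if it is nonzero and positive semidefinite, and for an
arbitrary key-query matrix once the hardmax dynamics have settled. We also
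prove the corresponding theorem for deterministic softmax attention, where
the lifetime is generically of order $e^{\beta g}/\beta$. In the
semidefinite case, both models generically collapse to within $O(1/\beta)$
of the input token with the largest self-score.
\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} moves a cloud of token embeddings through a
stack of attention layers, and can therefore be studied as a system of
interacting particles \cite{sander,GLPR}. At low temperature, such systems
separate time scales. Tokens gather quickly into several clusters, and only
much later into a single one \cite{GKPR}. The intermediate clusters are the
representation that a deep network holds for most of its depth, so one would
like to know where they are, how long they last and how they disappear.

Alcalde, Geshkovski and Ruiz-Balet \cite{AGR} approached these questions
through the hardmax limit, which they identified with a Frank--Wolfe
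iteration. Their main finite-temperature result is a lower bound on the
lifetime of the clusters. It concerns a sampled version of attention and a
restricted class of inputs. We remove the restrictions on the input, find the
exact order of the lifetime, and follow the dynamics to the end. The picture
is as follows:
\begin{itemize}
\item tokens cluster within $O(1/\beta)$ of the leaders selected by hardmax
attention;
\item the cluster with the smallest score gap is absorbed by the others,
which move by only $O(1/\beta)$;
\item this repeats until one cluster is left. For positive definite weights,
the survivor sits at an input token of largest norm.
\end{itemize}

\subsection{Setup}

We work with the model of \cite{AGR}. Fix a key-query matrix
$B\in\R^{d\times d}$ and a step-size $\gamma\in(0,1)$, and set
$\rho\coloneqq1-\gamma$. We write $\ip{x}{y}\coloneqq\langle Bx,y\rangle$;
this form need not be symmetric or positive. The attention weights of a
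configuration $X=(x_i)_{i\in\nn}\in(\R^d)^n$ are
\[
P_{ij}(X)\coloneqq
\frac{e^{\beta\ip{x_i}{x_j}}}{\sum_{k=1}^ne^{\beta\ip{x_i}{x_k}}}.
\]
With a scalar value matrix and after renormalization, \emph{softmax
attention} reads
\begin{equation}\label{soft}
x_i^{t+1}=\rho x_i^t+\gamma\sum_{j=1}^nP_{ij}(X^t)\,x_j^t.
\tag{SA$_\beta$}
\end{equation}
In the \emph{self-attention process}, each particle $i$ \emph{picks} one
index $j$ at time $t$:
\begin{equation}\label{proc}
x_i^{t+1}=\rho x_i^t+\gamma x_j^t
\qquad\text{with probability }P_{ij}(X^t).
\tag{SA$_\PP$}
\end{equation}
The $n$ picks are independent given the past. Letting $\beta\to+\infty$ in
the transition probabilities gives the \emph{hardmax dynamics}
\begin{equation}\label{hard}
\bar x_i^{t+1}=\rho\bar x_i^t+\gamma\bar x_j^t,
\qquad j\text{ uniform among the maximizers of }
k\mapsto\ip{\bar x_i^t}{\bar x_k^t},
\tag{SA$_\infty$}
\end{equation}
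which we start from $\bar X^0=X^0$. In the absence of ties, this is the
deterministic hardmax iteration of \cite{AGR}.

\subsection{Contributions and outline}

The results we improve are \cite[Theorems 5.2 and 5.4]{AGR}. They are stated
for \eqref{proc} with $B=I_d$, and extend to $B\succ0$ by a change of
variables. They assume that the vertices $v_a$ of the initial convex hull
have equal norms, that all angles of the hull at its vertices are acute, and
that $\langle v_a,v_a-v_b\rangle\ge g>0$ for $a\ne b$. The first theorem
gives clustering with probability $1-\beta^{-1/8}$, the vertices moving by at
most $\beta^{-1/4}$. The second bounds the exit time from below, and becomes
void at times of order $e^{\beta g/2}$.

\begin{itemize}
\item In \textbf{Section \ref{sec:leaders}}, we define settled
configurations, and show that \eqref{hard} reaches one from every input if
$B\succ0$, and from almost every input if $0\ne B\succcurlyeq0$
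(\emph{Proposition \ref{prop:settle}}). We then state the algebraic fact
behind our analysis (\emph{Lemma \ref{lem:reinforce}}), which holds for every
$B$.

\item In \textbf{Section \ref{sec:process}}, we study \eqref{proc}. We give a
non-asymptotic metastability bound with the optimal exponent and accuracy
(\emph{Theorem \ref{thm:explicit}}). Our main result, \emph{Theorem
\ref{thm:cascade}}, describes all the metastable states and gives matching
upper and lower bounds on the times at which they end. Equal gaps are
allowed, as they must be to cover the setting of \cite{AGR}. Low-rank and
non-symmetric $B$, both left open there, are included.

\item In \textbf{Section \ref{sec:soft}}, we turn to \eqref{soft}, for which
\cite{AGR} raises the problem of a quantitative comparison with \eqref{hard}.
We solve it with the optimal rate and time horizon, and again describe all
later stages (\emph{Theorem \ref{thm:soft}}). We also locate the point of
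final collapse (\emph{Corollary \ref{cor:limit}}).
\end{itemize}

Earlier work is discussed in \textbf{Appendix \ref{sec:related}}, and the
proofs are in \textbf{Appendix \ref{sec:proofs}}.

\subsection{Notation}

For configurations, $|X-Y|\coloneqq\max_i\|x_i-y_i\|$. All three dynamics
keep the particles in $\K\coloneqq\conv\{x_i^0\}_{i\in\nn}$. We set
$D\coloneqq\mathrm{diam}(\K)$ and $M\coloneqq\|B\|\max_{x\in\K}\|x\|$. The
letters $c,C$ denote positive constants that do not depend on $\beta$ and may
change from line to line, and $f\asymp h$ means $ch\le f\le Ch$. In
asymptotic statements, $X^0$, $B$ and $\gamma$ are fixed.

\section{Leaders and gaps}\label{sec:leaders}

\subsection{Settled configurations}

\begin{definition}\label{def:settled}
Let $\theta>0$. A configuration $X$ is \emph{$\theta$-settled} if there are
distinct points $(v_a)_{a\in A}$ among $x_1,\dots,x_n$, called
\emph{leaders}, and an \emph{assignment} $\sigma:\nn\to A$, such that
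$\sigma(i)=a$ whenever $x_i=v_a$, and
\[
\ip{x_i}{v_{\sigma(i)}-x_j}\ge\theta
\qquad\text{whenever }x_j\ne v_{\sigma(i)}.
\]
It is \emph{settled} if this holds for some $\theta>0$. The sets
$I_a\coloneqq\sigma^{-1}(a)$ are the \emph{clusters}.
\end{definition}

In words, each particle prefers one position to all others, and that
position prefers itself. The hypotheses of \cite[Theorems 4.2 and 5.2]{AGR}
imply that $X^0$ is settled, with the vertices of $\K$ as leaders.

For any family $w=(w_a)_{a\in A}$, we define the \emph{gaps} and the smallest
gap by
\[
\Delta_{ab}(w)\coloneqq\ip{w_a}{w_a-w_b}\quad(a\ne b),
\qquad g(w)\coloneqq\min_{a\ne b}\Delta_{ab}(w),
\]
with $\min\varnothing=+\infty$. Gaps are indexed by \emph{ordered} pairs
$\alpha=(a,b)$. The leaders of a $\theta$-settled configuration satisfy
$g(v)\ge\theta$. The next lemma is a quantitative form of
\cite[Theorem 4.2]{AGR}.

\begin{lemma}[Straight lines]\label{lem:lines}
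If $X^0$ is $\theta$-settled, then
$\bar x_i^t=v_{\sigma(i)}+\rho^t(x_i^0-v_{\sigma(i)})$. The configuration
$\bar X^t$ is $\theta\rho^t$-settled with the same leaders and assignment,
and $\ip{\bar x_i^t}{v_{\sigma(i)}-\bar x_j^t}\ge\theta$ whenever
$\sigma(i)\ne\sigma(j)$.
\end{lemma}

We call $X^0$ \emph{regular} if \eqref{hard} never meets a tie between
distinct maximizing positions and is settled after finitely many steps. We
call it \emph{generic} if, in addition, the gaps of the resulting leaders are
pairwise distinct. Settled configurations are regular.

\begin{proposition}[Hardmax settles]\label{prop:settle}
\leavevmode
\begin{enumerate}
\item[i)] If $B\succ0$, then for every $X^0$ the dynamics \eqref{hard} are
almost surely settled after finitely many steps.
\item[ii)] If $B\succcurlyeq0$ and $B\ne0$, then almost every $X^0$ is
generic.
\end{enumerate}
\end{proposition}

See \textbf{Appendices \ref{pf:lines} and \ref{pf:settle}} for the proofs.
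The second one builds on the study of leaders in \cite{AFZ}.

\subsection{The smallest gap stays the smallest}

Let $\sigma:\nn\to A$ be onto, and let $w=(w_a)_{a\in A}$ have gaps
$\Delta_\alpha$, with $g\coloneqq g(w)>0$. Fix $a\ne b$ and slide cluster $a$
toward cluster $b$ along
\[
z_s\coloneqq(1-s)w_a+sw_b.
\]
Let $\Delta_\alpha(s)$ be the gaps after $w_a$ is replaced by $z_s$. Let
$Y(s)$ be the configuration with $I_a$ at $z_s$ and every other $I_f$ at
$w_f$.

\begin{lemma}[Reinforcement]\label{lem:reinforce}
Suppose that $\Delta_\alpha\ge\Delta_{ab}+\eta$ for all $\alpha\ne(a,b)$,
where $\eta\in\R$. Let $s\in[0,1)$ satisfy
$\lambda(s)\coloneqq(1-s)(\eta+sg)\ge0$. Then
\[
\Delta_{ab}(s)\le(1-s)^2\Delta_{ab},\qquad
\Delta_\alpha(s)\ge\Delta_{ab}(s)+\lambda(s)\quad\text{for }\alpha\ne(a,b).
\]
Moreover, with $p(s)\coloneqq e^{-\beta\max\{\Delta_{ab}(s),0\}}$,
\[
p(s)/n\le P_{ij}(Y(s))\le p(s)\qquad\text{for }i\in I_a,\ j\in I_b,
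\]
and all other $P_{ij}(Y(s))$ with $\sigma(i)\ne\sigma(j)$ are at most
$p(s)e^{-\beta\lambda(s)}$.
\end{lemma}

The proof is in \textbf{Appendix \ref{pf:reinforce}}. Thus the strongest
interaction between two clusters strengthens itself, and outpaces every
other interaction, including its own reverse.

\section{The self-attention process}\label{sec:process}

\subsection{Dynamic metastability}

We start with a bound that is explicit in all parameters.

\begin{theorem}[Metastability]\label{thm:explicit}
Let $B$ be arbitrary, and let $X^0$ be $\theta$-settled with smallest gap
$g$. For all $\beta,r>0$ and $T\in\mathbb N$, the process \eqref{proc}
satisfies
\[
\PP\left(\max_{t\le T}|X^t-\bar X^t|>\frac{Dr}{\beta}\right)
\le\frac{n^2e^{-\theta r}}{1-e^{-\gamma\theta r}}+n^2\,T\,e^{4MDr-\beta g}.
\]
\end{theorem}

The proof is in \textbf{Appendix \ref{pf:explicit}}.

\begin{remark}[Comparison with \cite{AGR}]
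The data of \cite[Theorem 5.2]{AGR} may depend on $\beta$. For large $\beta$,
a particle $x$ in the cell of $v_a$ satisfies
$\langle x,v_a-v_b\rangle\ge\beta^{-1/8}$ for $b\ne a$, hence
$\langle x,v_a-y\rangle\ge\beta^{-1/8}\|v_a-y\|/D$ for $y\in\K$. Particles
other than $v_a$ are at distance at least $\beta^{-1/4}$ from it. These data
are therefore $\theta$-settled with $\theta=\beta^{-3/8}/D$. The choice
$r=\beta^{3/4}/D$ gives the accuracy $\beta^{-1/4}$ for all particles, up to
time $e^{\beta g-C\beta^{3/4}}$, with probability $1-Ce^{-c\beta^{3/8}}$.
\end{remark}

\subsection{What happens afterwards?}

We can now state our main result.

\begin{theorem}[Elimination of leaders]\label{thm:cascade}
Suppose that $B\succ0$ and $X^0$ is arbitrary, or that $B$ is arbitrary and
$X^0$ is regular. Let $(v_a)_{a\in A_0}$ and $\sigma_0$ be the leaders and
the assignment of $\bar X^t$ once it is settled, and let
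$\kappa\coloneqq\#A_0$.

One can couple \eqref{proc} with \eqref{hard} so that the following is true.
For every $\delta>0$ there is $K>0$ such that, for all large $\beta$, with
probability at least $1-\delta$ there are times
\[
S_1<T_1\le S_2<\dots\le S_{\kappa-1}<T_{\kappa-1}<S_\kappa=+\infty,
\]
sets $A_0\supset A_1\supset\dots\supset A_{\kappa-1}$ and surjections
$\sigma_k:\nn\to A_k$ with the following properties. First,
\[
|X^t-\bar X^t|\le K/\beta\qquad\text{for all }t\le S_1.
\]
Second, for $k\in\llbracket1,\kappa-1\rrbracket$ and
$g_k\coloneqq g((v_a)_{a\in A_{k-1}})$:
\begin{enumerate}
\item[i)] $A_k=A_{k-1}\setminus\{a_k\}$, where $\Delta_{a_kb_k}(v)=g_k$ for
some $b_k\in A_k$. If only one pair in $A_{k-1}$ has gap $g_k$, then
$\sigma_k$ is obtained from $\sigma_{k-1}$ by replacing the value $a_k$ with
$b_k$.
\item[ii)] $K^{-1}e^{\beta g_k}\le S_k<T_k\le Ke^{\beta g_k}$.
\item[iii)] $\|x_i^t-v_{\sigma_k(i)}\|\le K/\beta$ for all $i\in\nn$ and
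$T_k\le t\le S_{k+1}$.
\end{enumerate}
\end{theorem}

The proof is in \textbf{Appendix \ref{pf:cascade}}. The leaders are random
only if \eqref{hard} meets a tie, and their law does not depend on $\beta$.
For generic $X^0$, the whole sequence $(A_k,\sigma_k,g_k)$ is deterministic
and is computed by the rule in i).

At time $T_1$ the particles of cluster $a_1$ are close to other leaders,
while their hardmax copies are close to $v_{a_1}$. This gives the exit time.

\begin{corollary}[Exit time]\label{cor:exit}
Let $X^0$ be regular, with at least two leaders and smallest gap $g$. Let
$0<\varepsilon<\min_{a\ne b}\|v_a-v_b\|$ and
$T_{\mathrm{exit}}\coloneqq\inf\{t:|X^t-\bar X^t|>\varepsilon\}$. Then
\[
\lim_{K\to+\infty}\liminf_{\beta\to+\infty}
\PP\left(K^{-1}e^{\beta g}\le T_{\mathrm{exit}}\le Ke^{\beta g}\right)=1.
\]
\end{corollary}

\begin{remark}[On the proof]
When $\gamma$ is small, a particle that picks a foreign target usually falls
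back into its own cluster. On arrival it drags the cluster toward that target
by a distance of order $1/\beta$. By Lemma \ref{lem:reinforce}, this
multiplies the rate of the next such excursion by a factor larger than one.
The waiting times then decrease geometrically, and their sum is comparable to
the first. This is why the exponent depends on neither $\varepsilon$ nor
$\gamma$. When several gaps are equal, the same mechanism lets one pair take
over after a tight number of excursions.
\end{remark}

\section{Back to (soft) attention}\label{sec:soft}

The deterministic model visits the same states as the process, and leaves
each of them sooner by a factor of order $\beta$.

\begin{theorem}[Softmax attention]\label{thm:soft}
Let $B$ be arbitrary, and let $X^0$ be regular with leaders $v$. There are
$c,C>0$ such that, for all large $\beta$, the solution of \eqref{soft}
satisfies
\[
|X^t-\bar X^t|\le\frac C\beta\qquad\text{for }
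t\le\frac c\beta\,e^{\beta g(v)}.
\]
Suppose moreover that $X^0$ is generic. Define $\sigma_k$ and
$g_1<\dots<g_{\kappa-1}<g_\kappa=+\infty$ by the rule of Theorem
\ref{thm:cascade} i). Then, for $k\in\llbracket1,\kappa-1\rrbracket$,
\[
\max_{i\in\nn}\|x_i^t-v_{\sigma_k(i)}\|\le\frac C\beta
\qquad\text{for }\frac C\beta\,e^{\beta g_k}\le t\le
\frac c\beta\,e^{\beta g_{k+1}}.
\]
\end{theorem}

The proof is in \textbf{Appendix \ref{pf:soft}}.

\begin{remark}[The rate is optimal]\label{rem:optimal}
Let $X^0$ be settled, with some particle not located at a leader. Then
$|X^t-\bar X^t|\ge c/\beta$ for some $t\le\lceil\beta\rceil$. This holds with
probability at least $c$ for \eqref{proc}, by Claim \ref{cl:capture}, and
deterministically for \eqref{soft}, by Step 1 of Appendix \ref{pf:soft}.
\end{remark}

According to \cite[Proposition 5.1]{AGR}, for small $\gamma$ the solution of
\eqref{soft} collapses to some point of $\K$. We can now say which one.

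\begin{corollary}[The largest token wins]\label{cor:limit}
Under \eqref{soft}, and almost surely under \eqref{proc}, all particles
converge to a common point $x^*$. Let $\mathcal M$ be the set of initial
particles maximizing $\ip{x}{x}$.
\begin{enumerate}
\item[i)] If $B\succ0$, then for every $X^0$ the variable
$\beta\,\mathrm{dist}(x^*,\mathcal M)$ is tight under \eqref{proc} as
$\beta\to+\infty$.
\item[ii)] If $0\ne B\succcurlyeq0$, then for almost every $X^0$ it is tight
under \eqref{proc} and bounded under \eqref{soft}.
\end{enumerate}
\end{corollary}

The proof is in \textbf{Appendix \ref{pf:limit}}.

\begin{remark}[Equal gaps]
The second part of Theorem \ref{thm:soft} can fail for non-generic data. Take
$d=1$, $B=1$ and $X^0=(-1,1)$. By symmetry, \eqref{soft} collapses to $0$,
whereas \eqref{proc} collapses near $-1$ or $1$.
\end{remark}

\section{Concluding remarks}

At low temperature, the hardmax leaders and their gaps govern the whole
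forward pass: they give the metastable states, their lifetimes and the final
limit. Symmetry and positivity of $B$ are used only to show that the hardmax
dynamics settle, and to identify the last survivor.

Some questions remain. We do not know whether almost every input is regular
when $B$ is not positive semidefinite. The constants in Theorems
\ref{thm:cascade} and \ref{thm:soft} depend on $n$ and $X^0$, and we have
tracked this dependence only in Theorem \ref{thm:explicit}. Finally, as in
the finite-temperature results of \cite{AGR}, the weights are constant in
time and the value matrix is scalar.

\begin{thebibliography}{9}

\bibitem{ABRR}
A.~Alcalde, L.~Bungert, K.~Riedl and T.~Roith.
Quantifying concentration phenomena of mean-field transformers in the
low-temperature regime. arXiv:2605.10931, 2026.

\bibitem{AFZ}
A.~Alcalde, G.~Fantuzzi and E.~Zuazua.
Clustering in pure-attention hardmax transformers and its role in sentiment
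analysis. \emph{SIAM J. Math. Data Sci.}, 7(3), 2025.

\bibitem{AGR}
A.~Alcalde, B.~Geshkovski and D.~Ruiz-Balet.
Attention's forward pass and Frank--Wolfe. \emph{ICML}, 2026.
arXiv:2508.09628.

\bibitem{BPA}
G.~Bruno, F.~Pasqualotto and A.~Agazzi.
A multiscale analysis of mean-field transformers in the moderate interaction
regime. \emph{NeurIPS}, 2025. arXiv:2509.25040.

\bibitem{davis}
B.~Davis. Reinforced random walk.
\emph{Probab. Theory Related Fields}, 84:203--229, 1990.

\bibitem{GKPR}
B.~Geshkovski, H.~Koubbi, Y.~Polyanskiy and P.~Rigollet.
Dynamic metastability in the self-attention model. arXiv:2410.06833, 2024.

\bibitem{GLPR}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy and P.~Rigollet.
The emergence of clusters in self-attention dynamics. \emph{NeurIPS}, 2023.

\bibitem{sander}
M.~E.~Sander, P.~Ablin, M.~Blondel and G.~Peyr\'e.
Sinkformers: Transformers with doubly stochastic attention.
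\emph{AISTATS}, 2022.

\bibitem{vaswani}
A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Discussion and related work}\label{sec:related}

\subsubsection*{Self-attention dynamics}

Clustering toward the boundary of a polytope was proved in \cite{GLPR} for a
rescaled continuous-time model. For discrete-time hardmax attention with
$B\succ0$ and averaged ties, \cite{AFZ} proves convergence to an equilibrium
determined by leaders. We take from these works the notion of a leader and
the use of increasing norms and shrinking hulls. Proposition
\ref{prop:settle} adapts them to random tie-breaking, and its null-set
argument follows the idea of \cite[Lemma 2.1]{AGR}. The process \eqref{proc},
and the strategy of comparing it with \eqref{hard} by bounding the
probability of a wrong pick, come from \cite{AGR}. For mean-field models,
\cite{ABRR} compares positive and zero temperature up to times of order
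$\log\beta$.

\subsubsection*{Metastability}

For continuous-time attention on the sphere, \cite{GKPR} proves exponentially
long trapping of well-separated configurations. It also obtains a staircase
of mergers for a modified dynamics on the circle with well-prepared data. The
approach of the closest pair is described in every dimension in \cite{BPA},
up to a time before the first collision. There, both clusters move. In the
model studied here the absorbing cluster keeps its position up to
$O(1/\beta)$, and we pass through all the collisions without modifying the
dynamics.

Our treatment of equal gaps is inspired by Rubin's theorem on strongly
reinforced urns, in which a single color is eventually the only one drawn
(see \cite{davis}). We prove the version we need directly.

\section{Proofs}\label{sec:proofs}

Two facts are used throughout. First, if $X,Y\in\K^n$, then corresponding
scores differ by at most $2M|X-Y|$. Hence
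\begin{equation}\label{eq:weights}
P_{ij}(X)\le e^{4M\beta|X-Y|}P_{ij}(Y),\qquad
\frac1n\le P_{ij}(Y)\,e^{\beta\max_k\ip{y_i}{y_k-y_j}}\le1,
\end{equation}
the second bound being immediate from the definition. Second, one step of any
of the dynamics has the form $X\mapsto WX$ with $W$ a row-stochastic matrix,
and
\begin{equation}\label{eq:shadow}
|WX-WY|\le|X-Y|.
\end{equation}

Given an assignment $\sigma$, a pick $i\to j$ is \emph{internal} if
$\sigma(i)=\sigma(j)$ and \emph{external} otherwise. Internal picks keep each
cluster inside its convex hull. For $r>0$ we set
\[
t_r\coloneqq\min\{t\ge0:\beta\rho^t\le r\}.
\]
Since $\beta\rho^{t_r-1-l}>r(1+\gamma l)$ for $0\le l<t_r$, we have
\begin{equation}\label{eq:sum}
\sum_{t<t_r}e^{-\beta\theta\rho^t}\le
\frac{e^{-\theta r}}{1-e^{-\gamma\theta r}}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:lines}}\label{pf:lines}

Define $\bar x_i^t$ by the stated formula, and let $a=\sigma(i)$. We have
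$\ip{x}{v_a-y}\ge\theta$ when $x\in\{x_i^0,v_a\}$ and $y$ is an initial
position other than $v_a$. The left side is affine in $x$ and in $y$. If
$\sigma(j)\ne a$, both $x_j^0$ and $v_{\sigma(j)}$ differ from $v_a$, so
$\ip{\bar x_i^t}{v_a-\bar x_j^t}\ge\theta$. If $\sigma(j)=a$ and
$x_j^0\ne v_a$, then $v_a-\bar x_j^t=\rho^t(v_a-x_j^0)$, which gives the lower
bound $\theta\rho^t$. So $v_a$ is the only maximizing position for particle
$i$ at every time, and the formula solves \eqref{hard}. \qed

\subsection{Proof of Proposition \ref{prop:settle}}\label{pf:settle}

The points $B^{1/2}\bar x_i^t$ follow \eqref{hard} with key-query matrix
$I_d$. We drop the bars.

\subsubsection*{Part 1. Positive definite key-query}

We may assume $B=I_d$. Let $y_i^t$ be the position picked by $i$ at time $t$.
Since $\langle x_i^t,y_i^t-x_i^t\rangle\ge0$,
\[
\|x_i^{t+1}\|^2\ge\|x_i^t\|^2+\gamma^2\|y_i^t-x_i^t\|^2.
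\]
The norms are bounded, so $y_i^t-x_i^t\to0$. Take a subsequence along which
$X^t$ converges. Let $(v_a)$ be the distinct limit positions, and $I_a$ the
set of indices with limit $v_a$. Fix a rational $\delta>0$ with
$4\delta<\min_{a\ne b}\|v_a-v_b\|$. Choose $t_0$ in the subsequence such that
each $I_a$ lies within $\delta$ of $v_a$ at time $t_0$, and
$\|y_i^t-x_i^t\|\le\delta$ for all $i$ and $t\ge t_0$. By induction, all picks
from time $t_0$ on are internal. The hulls of the clusters are then nested,
so $x_i^t\to v_a$ for $i\in I_a$ along the full sequence.

If $\|y\|\le\|x\|$, then $\langle x,x-y\rangle\ge\frac12\|x-y\|^2$. A
particle of largest norm in $I_a$ at time $t_0$ therefore picks its own
position, and keeps the largest norm in $I_a$. It never moves again, so it
sits at $v_a$. The same inequality gives $\mu>0$ such that
\[
\langle v_a,v_a-y\rangle\ge\mu\|v_a-y\|
\]
for the finitely many points $y=x_j^{t_0}$, $j\in I_a$, and hence on their
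convex hull. As soon as $\|x_i^t-v_a\|<\mu$, we get
$\langle x_i^t,v_a-x_j^t\rangle>0$ for all $j\in I_a$ with $x_j^t\ne v_a$.

By convergence, the remaining inequalities of Definition \ref{def:settled}
hold for large $t$ provided that all $\Delta_{ab}(v)$ are positive. They are
nonnegative, since the particle at $v_a$ picks its own position. Suppose that
one of them vanishes. Then at each time $t\ge t_0$, some particle picks a
position at distance more than $\delta$ with conditional probability at least
$1/n$. By L\'evy's conditional Borel--Cantelli lemma, applied for each
rational $\delta$, such picks occur infinitely often outside a null event.
This contradicts the choice of $t_0$.

\subsubsection*{Part 2. Positive semidefinite key-query}

Let $\mathcal Z$ be the set of configurations such that
$\ip{x_i}{x_j-x_k}=0$ for some $i$ and some $j\ne k$, or such that two of the
numbers $\ip{x_i}{x_i-x_j}$, $i\ne j$, coincide. Each condition is a
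nontrivial polynomial equation, as one sees by taking all $x_i$ proportional
to a vector $u$ with $\ip{u}{u}>0$. So $\mathcal Z$ is null.

Outside $\mathcal Z$ the picks are unique. If $i$ picks $j\ne i$, then
$\|B^{1/2}x_j\|>\|B^{1/2}x_i\|$ by Cauchy--Schwarz. After reordering the
particles, the matrix of the step is thus triangular with diagonal entries in
$\{\rho,1\}$, hence invertible. There are countably many finite products $W$
of such matrices, the identity included, so $\bigcup_WW^{-1}\mathcal Z$ is
null. If $X^0$ is outside this set, then $X^t\notin\mathcal Z$ for all $t$ by
induction. By Part 1, $B^{1/2}X^t$ is settled at some time. Its particles are
distinct because $X^t\notin\mathcal Z$. Hence $X^t$ itself is settled, and
its gaps are distinct. \qed

\subsection{Proof of Lemma \ref{lem:reinforce}}\label{pf:reinforce}

Set
\begin{equation}\label{eq:sstar}
L\coloneqq\Delta_{ab}+\Delta_{ba},\qquad s_*\coloneqq\Delta_{ab}/L,
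\end{equation}
and $\Delta_{ff}\coloneqq0$. Bilinearity gives, for every label $f$,
\begin{align}
\ip{z_s}{w_a-w_b}&=(1-s)\Delta_{ab}-s\Delta_{ba}=L(s_*-s),\label{eq:id1}\\
\ip{z_s}{w_b-w_f}&=(1-s)(\Delta_{af}-\Delta_{ab})+s\Delta_{bf},\label{eq:id2}\\
\ip{w_f}{w_f-z_s}&=(1-s)\Delta_{fa}+s\Delta_{fb}.\label{eq:id3}
\end{align}
By \eqref{eq:id1}, $\Delta_{ab}(s)=(1-s)L(s_*-s)\le(1-s)^2\Delta_{ab}$. For
$f\notin\{a,b\}$, \eqref{eq:id2} gives
\begin{equation}\label{eq:third}
\Delta_{af}(s)-\Delta_{ab}(s)=\ip{z_s}{w_b-w_f}\ge(1-s)\eta+sg\ge\lambda(s).
\end{equation}
If the first entry of $\alpha$ is not $a$, then
$\Delta_\alpha(s)\ge(1-s)\Delta_\alpha$, either by \eqref{eq:id3} or because
this gap does not depend on $s$. In that case
\begin{equation}\label{eq:others}
\Delta_\alpha(s)-\max\{\Delta_{ab}(s),0\}
\ge(1-s)(\Delta_{ab}+\eta)-(1-s)^2\Delta_{ab}\ge\lambda(s).
\end{equation}
By \eqref{eq:third}, the best score of a particle of $I_a$ is attained in
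$I_a\cup I_b$. It exceeds the score of $w_b$ by $\max\{\Delta_{ab}(s),0\}$.
The bounds on $P_{ij}(Y(s))$ now follow from \eqref{eq:weights},
\eqref{eq:third} and \eqref{eq:others}. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}\label{pf:explicit}

Call a pick $i\to j$ a \emph{mistake} if $x_j^0\ne v_{\sigma(i)}$, and let
$\tau$ be the time of the first mistake. Then $X^t=\bar X^t$ for $t\le\tau$.
Lemma \ref{lem:lines}, \eqref{eq:weights} and \eqref{eq:sum} give
\begin{equation}\label{eq:mistake}
\PP(\tau<t_r)\le n^2\sum_{t<t_r}e^{-\beta\theta\rho^t}
\le\frac{n^2e^{-\theta r}}{1-e^{-\gamma\theta r}}.
\end{equation}
Suppose that $\tau\ge t_r$, and let $S\ge\tau$ be the time of the first
external pick. For $t_r\le t\le S$ and $i\in I_a$, both $x_i^t$ and
$\bar x_i^t$ lie in $\conv\{\bar x_j^{t_r}\}_{j\in I_a}$. This set contains
$v_a$ and has diameter at most $Dr/\beta$. Hence
\begin{equation}\label{eq:track}
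|X^t-\bar X^t|\le Dr/\beta\qquad\text{for all }t\le S.
\end{equation}
For $t_r\le t\le S$, compare $X^t$ with $(v_{\sigma(i)})_i$ in
\eqref{eq:weights}. Each external pick has conditional probability at most
$e^{4MDr-\beta g}$, so $\PP(\tau\ge t_r,\,S<T)\le n^2Te^{4MDr-\beta g}$. \qed

\subsection{Proof of Theorem \ref{thm:cascade}}\label{pf:cascade}

The proof has four steps. Throughout, $\beta$ is large, and an event is
\emph{negligible} if its probability is at most $Ce^{-c\sqrt\beta}$. We say
that $X$ \emph{rests at $(w,\sigma)$ with error $\epsilon$} if
$\sigma:\nn\to A$ is onto, the \emph{centers} $w_a$ lie in $\K$, and
$\|x_i-w_{\sigma(i)}\|\le\epsilon$ for all $i$. Internal picks preserve this
property. In Steps 1 and 2, the constants and the threshold on $\beta$ depend
only on $\theta,\gamma,n,B$ and $\K$.

\subsubsection*{Step 1. Capture}

\begin{claim}\label{cl:capture}
Let $Y\in\K^n$ be $\theta$-settled with leaders $v$ and assignment $\sigma$,
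and let $|X^0-Y|\le\epsilon\le1/\beta$. There is an event $G$ with negligible
complement, determined by the first $\lceil\beta\rceil$ steps, on which these
steps contain no external pick and $X^{\lceil\beta\rceil}$ rests at some
$(w,\sigma)$ with error $\epsilon+\beta^{-4}$, where
$w_a\in\conv\{y_i\}_{i\in I_a}$.

Set $\zeta\coloneqq\beta\max_a\|w_a-v_a\|$ on $G$, and $\zeta\coloneqq0$
elsewhere. Then
\begin{equation}\label{eq:zeta}
\zeta\le C\sqrt\beta,\qquad\PP(\zeta>r)\le Ce^{-cr}\quad\text{for all }r>0.
\end{equation}
If $y_j\ne v_{\sigma(j)}$ for some $j$, then also $\PP(\zeta\ge c)\ge c$.
\end{claim}

\begin{proof}
Let $Y^t$ start from $Y$ and use the same picks as $X^t$. By
\eqref{eq:shadow} and \eqref{eq:weights}, $|X^t-Y^t|\le\epsilon$ and
$P_{ij}(X^t)\asymp P_{ij}(Y^t)$. Define mistakes and $\tau$ with respect to
$Y$. As in \eqref{eq:mistake}, $\PP(\tau<t_r)\le Ce^{-\theta r}$ for $r\ge1$.
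On $\{\tau\ge t_r\}$, from time $t_r$ until the first external pick, cluster
$a$ of $Y^t$ stays in a set of diameter at most $Dr/\beta$ that contains
$v_a$.

Take $r=\sqrt\beta$, so that $t_r=O(\log\beta)$ and $\{\tau<t_r\}$ is
negligible. During the period just described, an external pick has
probability at most $Ce^{C\sqrt\beta-\beta\theta}$ per step. Fix
$i_0\in I_a$, and let $j$ maximize $\ip{y_{i_0}^t}{y_j^t}$ over $I_a$. For
all $i,k\in I_a$,
\[
\ip{y_i^t}{y_k^t-y_j^t}\le\ip{y_i^t-y_{i_0}^t}{y_k^t-y_j^t}\le\|B\|D^2/\beta,
\]
and the left side is negative for $k\notin I_a$. So $P_{ij}(X^t)\ge c$ for
all $i\in I_a$. At each step there is thus a conditional probability at least
$c$ that, in every cluster, all members pick the same member. Such a step
multiplies the diameters of the clusters of $Y^t$ by $\rho$, and other
internal steps do not increase them. By comparison with a binomial variable,
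outside a negligible event we have $\tau\ge t_{\sqrt\beta}$, no external pick
occurs before time $\lceil\beta\rceil$, and these diameters are at most
$\beta^{-4}$ at that time. This is the event $G$. We let $w_a$ be the position
in $Y^{\lceil\beta\rceil}$ of the first member of $I_a$. For $r\ge1$ we have
$\zeta\le Dr$ on $\{\tau\ge t_r\}$, which proves \eqref{eq:zeta}.

Now let $y_j\ne v_a$ with $a=\sigma(j)$. The affine function
$h(y)\coloneqq\ip{v_a}{v_a-y}$ is nonnegative on the hull of $Y$. Fix $R\ge1$
such that $\PP(\tau<t_R)\le1/2$. On $\{\tau\ge t_R\}$ we have
$h(y_j^{t_R})\ge\theta\rho^{t_R}\ge\theta\rho R/\beta$, and all particles are
within $C/\beta$ of their leaders at time $t_R$. With conditional probability
at least $c$, every member of $I_a$ then picks $j$. After this step,
$h\ge\gamma\theta\rho R/\beta$ on cluster $a$ of $Y^t$. On $G$ this bound
passes to $w_a$, and $h(w_a)\le M\|w_a-v_a\|$.
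\end{proof}

\subsubsection*{Step 2. One excursion}

Let $X^0$ rest at $(w,\sigma)$ with error $\epsilon\le1/\beta$, with at least
two clusters and $g\coloneqq g(w)\ge\theta$. Let $S$ be the time of the first
external pick. We say that the ensuing \emph{excursion} has \emph{type}
$(a,b)$ if exactly one external pick is made at time $S$, and it goes from
$I_a$ to $I_b$. We then define $z_s$ as before, and $s_*$ by
\eqref{eq:sstar}.

\begin{claim}\label{cl:excursion}
We have
\begin{equation}\label{eq:type}
\PP(S<t)\le Cte^{-\beta g}\quad(t\ge1),\qquad
\PP(\text{the type is }\alpha)\asymp e^{-\beta(\Delta_\alpha(w)-g)}.
\end{equation}
There is a stopping time $T>S$ with $\EE[T]\le Ce^{\beta g}$ such that,
outside a negligible event called \emph{failure}, the excursion has a type
$(a,b)$, and $X^T$ rests with error $\epsilon+\beta^{-4}$ at a state obtained
from $(w,\sigma)$ in one of two ways.
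\begin{itemize}
\item \emph{Return:} $w_a$ moves toward $w_b$ by a distance $\zeta/\beta$.
This can happen only if $s_*\ge\gamma/2$.
\item \emph{Transfer:} one particle passes from $I_a$ to $I_b$, and $w_b$
moves toward $w_a$ by a distance $\zeta/\beta$. The label $a$ is deleted if
$I_a$ becomes empty.
\end{itemize}
At a stopping time $T'\le T$, either failure is declared, or the type and the
choice between return and transfer are known. In the second case,
conditionally on the past at $T'$, failure is negligible, \eqref{eq:zeta}
holds and $\PP(\zeta\ge c)\ge c$. Here $\zeta\coloneqq0$ on failure.
\end{claim}

\begin{proof}
Up to time $S$, \eqref{eq:weights} gives
$P_{ij}(X^t)\asymp e^{-\beta\Delta_{ab}}$ for $i\in I_a$, $j\in I_b$ and
$a\ne b$. At each such time, the conditional probabilities of some external
pick, of a single external pick of type $\alpha$, and of several external
picks are respectively $\asymp e^{-\beta g}$, $\asymp e^{-\beta\Delta_\alpha}$
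and $O(e^{-2\beta g})$. Thus $\sum_t\PP(S\ge t)\asymp e^{\beta g}$, and summing
over $t$ proves \eqref{eq:type}.

We stop at once whenever failure is declared. We declare it if there is no
type, or if the type $(a,b)$ has $\Delta_{ab}>g+\gamma\rho\theta/2$. Both
events are negligible. Otherwise Lemma \ref{lem:reinforce} applies with
$\eta=-\gamma\rho\theta/2$, and
\begin{equation}\label{eq:lambda}
\lambda(s)\ge(1-s)\gamma\rho\theta/2\qquad\text{for }s\ge\gamma\rho.
\end{equation}

Let $i$ be the particle that made the external pick. Let $Z(s)$ be the
configuration with $i$ at $z_s$ and all other particles at their centers. By
\eqref{eq:shadow}, $|X^{S+1}-Z(\gamma)|\le\epsilon$. Until time $T'$, we
declare failure if $i$ picks outside $I_a\cup I_b$, or if another particle
picks $i$ or makes an external pick. Without failure, $X^t$ stays within
$\epsilon$ of some $Z(s)$. The parameter $s$ is unchanged if $i$ picks
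itself, becomes $\rho s$ if it picks in $I_a\setminus\{i\}$, and becomes
$\rho s+\gamma$ if it picks in $I_b$.

Suppose that, for some constant $\nu>0$,
\begin{equation}\label{eq:safe}
\gamma\rho\le s\le1-\nu,\qquad|s-s_*|\ge\nu,\qquad
\text{and }s>s_*\text{ if }\#I_a=1.
\end{equation}
Then $Z(s)$ is $\theta'$-settled, with $\theta'$ depending only on
$\nu,\theta,\gamma$. Its leaders are the occupied centers, and $i$ is assigned
to $a$ if $s<s_*$ and to $b$ if $s>s_*$. For the particles at the centers,
this follows from $g\ge\theta$ and \eqref{eq:id3}. For $i$, it follows from
\eqref{eq:id1}, \eqref{eq:third} and \eqref{eq:lambda}, since
$w_a-z_s=s(w_a-w_b)$ and $w_b-z_s=(1-s)(w_b-w_a)$. We now choose $T'$ so that
\eqref{eq:safe} holds.

\emph{Case 1: $\#I_a\ge2$.} Let $\nu\coloneqq\frac12\min\{\gamma,\rho\}^2$.
If $|\gamma-s_*|\ge\nu$, take $T'=S+1$. Otherwise, wait until $i$ has picked a
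particle other than itself. The score $\ip{z_\gamma}{z_\gamma}$ is a convex
combination of $\ip{z_\gamma}{w_a}$ and $\ip{z_\gamma}{w_b}$, so this has
probability at least $c$ per step. By \eqref{eq:id3}, \eqref{eq:third} and
\eqref{eq:lambda}, failure has probability at most $Ce^{-c\beta}$ per step.
Without failure we reach $s=\gamma-\gamma^2\le s_*-\nu$ or
$s=\gamma+\gamma\rho\ge s_*+\nu$, and \eqref{eq:safe} holds. In either
subcase, $i$ is assigned to $a$ only if $s_*>\gamma-\nu\ge\gamma/2$.

\emph{Case 2: $\#I_a=1$.} Here $Z(s)=Y(s)$. Wait until
$1-s\le(1-s_*)/2$. Since $1-s_*=\Delta_{ba}/L\ge c$, this takes a bounded
number of picks in $I_b$, and \eqref{eq:safe} then holds with
$\nu=\rho(1-s_*)/2\ge c$. At each intermediate value of $s$, Lemma
\ref{lem:reinforce} and \eqref{eq:lambda} show that a pick in $I_b$ has
probability at least $cp(s)$ per step, and failure has probability at most
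$Cp(s)e^{-c\beta}$. So failure is negligible. Also
$\Delta_{ab}(s)\le\rho(g+\gamma\rho\theta/2)\le g$, so each wait has mean at
most $Ce^{\beta g}$.

In both cases, apply Claim \ref{cl:capture} at time $T'$ with $Y=Z(s)$. Set
$T=T'+\lceil\beta\rceil$, and declare failure outside $G$. The cluster of
$Z(s)$ containing $i$ spans a piece of the segment from $w_a$ to $w_b$, and
every other cluster is a single point. Hence only the center of the former
moves, and it moves as stated.
\end{proof}

\subsubsection*{Step 3. One pair takes over}

Fix a family $v=(v_a)_{a\in A}$ in $\K$ with $\#A\ge2$ and
$\bar g\coloneqq g(v)>0$. Call a pair $\alpha$ \emph{minimal} if
$\Delta_\alpha(v)=\bar g$. A resting state is \emph{$K$-close} if its error is
at most $K\beta^{-2}$ and $\|w_a-v_a\|\le K/\beta$ for each of its labels.

Start from a $K$-close state with label set $A$. Choose $(a,b)$ with
$\Delta_{ab}(w)=g(w)$; for large $\beta$ this pair is minimal. A \emph{run}
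consists of consecutive excursions, and ends at the first of the following
events. It \emph{succeeds} if an excursion of type $(a,b)$ deletes the label
$a$. It is \emph{interrupted} if an excursion of another type is completed.
It \emph{fails} if an excursion fails, or if it has not otherwise ended after
$\lceil\beta^2\rceil$ excursions.

\begin{claim}\label{cl:run}
There is $p_0>0$ with the following property. For all $K,\delta>0$ there is
$K'$ such that, for all large $\beta$ and every $K$-close initial state:
\begin{enumerate}
\item[a)] the run succeeds with probability at least $p_0$;
\item[b)] with probability at least $1-\delta$, the run does not fail, lasts
at most $K'e^{\beta\bar g}$ steps, contains only excursions of minimal type,
and ends in a $K'$-close state.
\end{enumerate}
\end{claim}

\begin{proof}
Let $g=g(w)$, $z_s$, $L$, $s_*$ and $\Delta_\alpha(s)$ refer to the centers at
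the start of the run. For large $\beta$ we have $g\ge\bar g/2$. Also
$s_*\le1/2$, because $\Delta_{ab}\le\Delta_{ba}$. The error stays below
$(K+2)\beta^{-2}\le1/\beta$ throughout. If the run is still going after $k$
excursions, the centers of $a$ and $b$ are at points $z_{s_k}$ and
$z_{1-u_k}$, and the other centers have not moved. Returns increase $s_k$,
transfers increase $u_k$, and there are at most $n$ transfers.

\emph{The gaps stay positive.} We check by induction that Claim
\ref{cl:excursion} applies at every stage with
$\theta\coloneqq\gamma\bar g/40$, and that
\begin{equation}\label{eq:margin}
s_*-s_k\ge\gamma s_*/5.
\end{equation}
As long as the claim applies, $u_k\le C\beta^{-1/2}\le1/4$. By \eqref{eq:id1},
the ratio \eqref{eq:sstar} for the current centers is
$(s_*-s_k)/(1-u_k-s_k)$. A return therefore requires $s_*-s_k\ge\gamma/8$, and
it leaves
\[
s_*-s_{k+1}\ge\gamma/8-C\beta^{-1/2}\ge\gamma/10\ge\gamma s_*/5.
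\]
This propagates \eqref{eq:margin}. Consequently
$\Delta_{ab}(s_k)=(1-s_k)L(s_*-s_k)\ge\gamma g/10\ge2\theta$. By Lemma
\ref{lem:reinforce} with $\eta=0$, the other $\Delta_\alpha(s_k)$ are no
smaller. The gaps of the current centers differ from these by at most $Cu_k$,
which completes the induction. In particular, the constants below do not
depend on $K$ unless indicated.

\emph{The rates.} Lemma \ref{lem:reinforce} also gives
\[
\Delta_{ab}(s_k)\le g-\bar gs_k/4,\qquad
\Delta_\alpha(s_k)\ge\Delta_{ab}(s_k)+\bar gs_k/4\quad(\alpha\ne(a,b)).
\]
Set $Q_k\coloneqq e^{-\beta\bar gs_k/4}$. Fix $H\ge1$, and call a transfer of
type $(a,b)$ \emph{large} if $\zeta>H$. Such transfers are decided at most $n$
times, so from any stage of the run,
\begin{equation}\label{eq:large}
\PP(\text{some later transfer is large}\mid\text{past})\le Ce^{-cH}.
\end{equation}
Let $\Omega_k$ be the event that the run is still going after $k$ excursions,
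none of which was a large transfer. Let $\mathcal F_k$ be the past at that
time. On $\Omega_k$ we have $\beta u_k\le CH$. By Claim \ref{cl:excursion},
the next excursion then satisfies
\begin{equation}\label{eq:rates}
\begin{gathered}
\PP(\text{type }(a,b)\mid\mathcal F_k)\ge c_H,\qquad
\PP(\text{another type}\mid\mathcal F_k)\le C_HQ_k,\\
\EE[\text{duration}\mid\mathcal F_k]\le C_HQ_ke^{\beta g}.
\end{gathered}
\end{equation}
A return multiplies $Q_k$ by at most $e^{-c\zeta}$. Given the past at the time
$T'$ of that excursion, this factor has mean at most a constant $q\in(0,1)$,
because $\PP(\zeta\ge c)\ge c$. If $R_k$ is the number of returns among the
first $k$ excursions, then $\mathbf 1_{\Omega_k}Q_kq^{-R_k}$ is a
supermartingale. There are at most $n$ transfers, so
\begin{equation}\label{eq:super}
\EE[\mathbf 1_{\Omega_k}Q_k\mid\mathcal F_l]
\le\mathbf 1_{\Omega_l}Q_l\,q^{k-l-n}\qquad\text{for }l\le k.
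\end{equation}
Since $Q_k\ge e^{-C\beta}$, we get $\PP(\Omega_k)\le e^{C\beta}q^{k-n}$, which
is negligible for $k=\lceil\beta^2\rceil-1$. Together with a union bound over
the excursions, this shows that failure of the run without an earlier large
transfer is negligible.

\emph{Proof of a).} Choose $H$ such that the bound in \eqref{eq:large} is at
most $1/4$. On $\Omega_k$, with conditional probability at least some
$c_1>0$, the next excursion has type $(a,b)$, does not fail, and is either a
return with $\zeta\ge c$ or a transfer that is not large. So with probability
at least $c_1^N$, either the run succeeds within $N$ excursions, or $\Omega_N$
holds and $Q_N\le e^{-c(N-n)}$. In the second case, \eqref{eq:rates} and
\eqref{eq:super} bound the conditional probability of an interruption without
an earlier large transfer by $C_He^{-c(N-n)}$. Fix $N$ such that this is at
most $1/4$. Then $p_0\coloneqq c_1^N/3$ works, and it does not depend on $K$.

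\emph{Proof of b).} Choose $H$ such that the bound in \eqref{eq:large} is at
most $\delta/5$. By \eqref{eq:rates} and \eqref{eq:super}, the run stopped
after its first large transfer has mean duration at most
$C_He^{\beta g}\le C_{H,K}e^{\beta\bar g}$. It is interrupted after more than
$N$ excursions with probability at most $C_Hq^N$. Fix $N$ such that this is at
most $\delta/5$, and bound the duration by Markov's inequality at the cost of
another $\delta/5$. Next, use \eqref{eq:zeta} to choose $H'$ such that, with
probability at least $1-\delta/5$, all of the first $N$ excursions have
$\zeta\le H'$. While this holds, the centers are within $(K+NH')/\beta$ of
$v$. By \eqref{eq:type}, a non-minimal type among these excursions is then
negligible.

Outside the events just discarded, an interrupted run moves each center by at
most $NH'/\beta$. A successful run moves $w_b$ by at most $nH/\beta$, and does
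not move any other surviving center. This proves b).
\end{proof}

\subsubsection*{Step 4. Conclusion}

Start from a $K_0$-close state, and perform runs until some label is deleted.
Given $\delta>0$, choose $m$ with $(1-p_0)^m\le\delta$. Apply Claim
\ref{cl:run} $m$ times with tolerance $\delta/m$, each time using the previous
$K'$ as the new $K$. This is possible because $p_0$ does not depend on $K$.
We obtain $K_1$ such that, with probability at least $1-2\delta$, a label is
deleted within $K_1e^{\beta\bar g}$ steps, by an excursion of minimal type,
and the resulting state is $K_1$-close. If $(a,b)$ is the only minimal pair,
then on this event all excursions have type $(a,b)$. So all of $I_a$ joins
$I_b$, and no other particle changes cluster. Finally, \eqref{eq:type} shows
that the first external pick comes before time $e^{\beta\bar g}/K$ with
probability at most $C_{K_0}/K$. Until that pick, the state remains
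$K_0$-close.

Now suppose that $X^0$ is settled. By Claim \ref{cl:capture}, with probability
at least $1-\delta$ the state at time $T_0\coloneqq\lceil\beta\rceil$ is
$K_0$-close to the leaders, for a suitable $K_0$, and no external pick has
occurred. Apply the previous paragraph $\kappa-1$ times, taking the worst
constants over the finitely many subsets of leaders. Let $S_k$ be the time of
the first external pick from $T_{k-1}$ on, and $T_k$ the time of the $k$-th
deletion. This gives i) and iii). It also gives ii), since
$g_1\le g_2\le\cdots$. The bound for $t\le S_1$ follows from
\eqref{eq:mistake} and \eqref{eq:track}. As $\delta$ is arbitrary, the theorem
holds for settled $X^0$.

In general, $\bar X^t$ is almost surely settled after finitely many steps, by
Proposition \ref{prop:settle} or by regularity. At any fixed configuration,
the law of the picks in \eqref{proc} converges to their law in \eqref{hard}
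as $\beta\to+\infty$. Couple the picks optimally as long as the two
trajectories agree. Given $\delta$, choose $m$ such that $\bar X^m$ is settled
with probability at least $1-\delta/3$. Only finitely many configurations can
be reached in $m$ steps. For large $\beta$, the trajectories therefore agree
up to time $m$ with probability at least $1-\delta/3$. It remains to apply the
settled case, with tolerance $\delta/3$, at the first time $X^t$ is settled,
taking the worst constants over these configurations. \qed

\subsection{Proof of Theorem \ref{thm:soft}}\label{pf:soft}

Write $X^{t+1}=W_tX^t$, where $W_t\coloneqq\rho I_n+\gamma P(X^t)$. In this
proof, constants may depend on $K$ and $\theta$.

\subsubsection*{Step 1. Capture}

\begin{claim}\label{cl:softcapture}
Let $Y\in\K^n$ be $\theta$-settled with leaders $v$, let $\bar Y^t$ be its
hardmax trajectory, and let $|X^0-Y|\le K/\beta$. For large $\beta$, we have
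$|X^t-\bar Y^t|\le C/\beta$ for all $t\le ce^{\beta g(v)}/\beta$.
\end{claim}

\begin{proof}
Let $\epsilon_t\coloneqq|X^t-\bar Y^t|$. The $i$-th entry of
$W_t\bar Y^t-\bar Y^{t+1}$ is
$\gamma\sum_jP_{ij}(X^t)(\bar y_j^t-v_{\sigma(i)})$. While
$\epsilon_t\le(K+1)/\beta$, Lemma \ref{lem:lines}, \eqref{eq:weights} and
\eqref{eq:shadow} give
\[
\epsilon_{t+1}\le\epsilon_t+C\rho^te^{-\beta\theta\rho^t}+Ce^{-\beta\theta}
\le\epsilon_t+\frac C\beta e^{-\beta\theta\rho^t/2}+Ce^{-\beta\theta}.
\]
By \eqref{eq:sum}, we can fix $R$ such that for large $\beta$ the increments
before time $t_R$ sum to less than $1/\beta$. So $\epsilon_t\le(K+1)/\beta$ for
$t\le t_R$.

Let $d_t\coloneqq\max_i\|x_i^t-v_{\sigma(i)}\|$ and $K_1\coloneqq K+1+DR$. Then
$d_{t_R}\le K_1/\beta$. While $d_t\le(K_1+1)/\beta$, the same comparison with
the fixed configuration $(v_{\sigma(i)})_i$ gives
$d_{t+1}\le d_t+Ce^{-\beta g(v)}$. Hence $d_t\le(K_1+1)/\beta$ for the next
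$ce^{\beta g(v)}/\beta$ steps. For $t\ge t_R$ we have
$\epsilon_t\le d_t+DR/\beta$, and the claim follows.
\end{proof}

This also justifies Remark \ref{rem:optimal}. Let $X^0=Y$ and
$x_j^0\ne v_a=x_i^0$, where $a=\sigma(j)$. The function
$h(y)=\ip{v_a}{v_a-y}$ is nonnegative on $\K$, so $h(x_j^t)\ge\theta\rho^t$.
Since $P_{ij}(X^{t_R})\ge c$, we get $h(x_i^{t_R+1})\ge c/\beta$, whereas
$\bar x_i^t=v_a$ for all $t$.

\subsubsection*{Step 2. Migration}

Let $\sigma:\nn\to A$ be onto, and let $v=(v_a)_{a\in A}$ be a family in $\K$
with $g\coloneqq g(v)=\Delta_{ab}(v)>0$. Suppose that every other gap is at
least $g+\eta$, where $\eta>0$. Define $z_s$, $Y(s)$ and $p(s)$ as in Lemma
\ref{lem:reinforce}, with $w=v$.

\begin{claim}\label{cl:migration}
If $|X^0-Y(0)|\le K/\beta$ and $\beta$ is large, there are
$T\le Ce^{\beta g}/\beta$ and $s\in[\frac12,1-\frac\rho2]$ such that
$|X^T-Y(s)|\le(K+1)/\beta$.
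\end{claim}

\begin{proof}
Fix $i_0\in I_a$, and define
\[
p_t\coloneqq\sum_{j\in I_b}P_{i_0j}(X^t),\qquad s_0\coloneqq0,\qquad
s_{t+1}\coloneqq s_t+\gamma p_t(1-s_t).
\]
Let $\epsilon_t\coloneqq|X^t-Y(s_t)|$, and let $\ell_t\le2\epsilon_t$ be the
diameter of $\{x_i^t\}_{i\in I_a}$. Let $T$ be the first time at which
$s_t\ge1/2$ or $\epsilon_t>(K+1)/\beta$.

For $t<T$, Lemma \ref{lem:reinforce} and \eqref{eq:weights} show that
$p_t\asymp p(s_t)$, and that all external weights other than those from $I_a$
to $I_b$ are at most $Cp_te^{-\beta\eta/2}$. Moreover,
\[
s_{t+1}-s_t\ge\gamma p_t/2\ge ce^{-\beta(1-s_t)g}.
\]
Before time $T$, the sequence $s_t$ thus spends at most
$1+Ce^{\beta g-lg}/\beta$ steps in $[l/\beta,(l+1)/\beta)$. Summing over the
integers $0\le l\le\beta/2$, and using $s_T\le1$, we find
\begin{equation}\label{eq:total}
T\le Ce^{\beta g}/\beta,\qquad\sum_{t<T}p_t\le2/\gamma.
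\end{equation}

For $i\in I_a$ and $t<T$, the $i$-th and $i_0$-th rows of $P(X^t)$ differ by
factors of at most $e^{2M\beta\ell_t}$. Hence
$|\sum_{j\in I_b}P_{ij}(X^t)-p_t|\le C\beta\ell_tp_t$. Comparing $W_tY(s_t)$
with $Y(s_{t+1})$ and using \eqref{eq:shadow}, we obtain
\begin{equation}\label{eq:error}
\epsilon_{t+1}\le\epsilon_t+Cp_t\bigl(e^{-\beta\eta/2}+\beta\ell_t\bigr).
\end{equation}

It remains to control $\ell_t$. We have $x_i^{t+1}=\rho x_i^t+\gamma F(x_i^t)$,
where $F(x)$ is the mean of the points $x_j^t$ under weights proportional to
$e^{\beta\ip{x}{x_j^t}}$. The Jacobian of $F$ is $\beta\Sigma(x)B$, where
$\Sigma(x)$ is the corresponding covariance matrix. If $x$ is in the hull of
cluster $a$, the total weight outside $I_a$ is at most $Cp_t$, so
$\|\Sigma(x)\|\le\ell_t^2+Cp_t$. Therefore
\[
\ell_{t+1}\le(\rho+C/\beta+C\beta p_t)\,\ell_t
\le(1-\gamma/2)\,e^{C\beta p_t}\,\ell_t.
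\]
By \eqref{eq:total}, $\ell_t\le e^{C\beta}(1-\gamma/2)^t$, which is at most
$e^{-\beta}$ for $\beta^2\le t<T$. For $t<\min\{\beta^2,T\}$, we have
$\beta\ell_t\le C$. For these $t$, an induction using $\Delta_{ab}(0)=g$ gives
$s_t\le Cte^{-\beta g/2}$ and $p_t\le Ce^{-\beta g/2}$. Summing
\eqref{eq:error} over both ranges yields
$\epsilon_T\le K/\beta+Ce^{-c\beta}<(K+1)/\beta$. Hence $s_T\ge1/2$, and
$1-s_T\ge\rho(1-s_{T-1})\ge\rho/2$.
\end{proof}

\subsubsection*{Step 3. Conclusion}

Let $\bar X^N$ be settled, and let $\epsilon_t\coloneqq|X^t-\bar X^t|$. For
$t<N$, each particle of $\bar X^t$ has a unique maximizing position. So
\eqref{eq:weights} and \eqref{eq:shadow} give
$\epsilon_{t+1}\le\epsilon_t+Ce^{4M\beta\epsilon_t-c\beta}$, and
$\epsilon_t\le Ce^{-c\beta}$ for $t\le N$. Claim \ref{cl:softcapture} with
$Y=\bar X^N$ proves the first assertion. In particular, after $O(\log\beta)$
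steps every particle is within $C/\beta$ of its leader.

Let $X^0$ be generic. Apply Claim \ref{cl:migration} from that time, with
$(a,b)=(a_1,b_1)$. Here $s_*<1/2$, because $\Delta_{ab}<\Delta_{ba}$. By
\eqref{eq:id1}--\eqref{eq:third}, the configurations $Y(s)$ with
$s\in[\frac12,1-\frac\rho2]$ are $\theta$-settled for a common $\theta>0$, with
leaders $(v_f)_{f\in A_1}$ and assignment $\sigma_1$. Claim
\ref{cl:softcapture} now shows that, after $O(\log\beta)$ more steps,
$\|x_i^t-v_{\sigma_1(i)}\|\le C/\beta$, and that this remains true up to time
$ce^{\beta g_2}/\beta$. This is the case $k=1$. Repeating the argument gives
the other cases. \qed

\subsection{Proof of Corollary \ref{cor:limit}}\label{pf:limit}

For fixed $\beta$, all weights on $\K^n$ are at least some $\omega>0$. Under
\eqref{soft}, each step multiplies the diameter of the configuration by at
most $1-\gamma\omega$. Under \eqref{proc}, at each step all particles pick
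particle $1$ with conditional probability at least $\omega^n$, and this
multiplies the diameter by $\rho$. In both cases the nested convex hulls
shrink to a point $x^*$. By Proposition \ref{prop:settle} and Theorems
\ref{thm:cascade} and \ref{thm:soft}, it suffices to show that the last
leader belongs to $\mathcal M$.

In case ii), we may assume that $\mathcal M$ is a single point. In both cases,
$\mathcal M$ is then the set of all maximizers of $\ip{x}{x}$ on $\K$. By
Cauchy--Schwarz, each $x\in\mathcal M$ is the only maximizer of
$\ip{x}{\cdot}$ on $\K$. It never moves under \eqref{hard}, so it is a leader.
Since $B$ is symmetric,
\[
\ip{v_{b_k}}{v_{b_k}}-\ip{v_{a_k}}{v_{a_k}}
=\Delta_{b_ka_k}(v)-\Delta_{a_kb_k}(v)\ge0.
\]
Thus no deletion lowers the largest value of $\ip{v_a}{v_a}$ among the
remaining leaders, and the last leader lies in $\mathcal M$. \qed

\end{document}
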